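# Subadditive Learning Algorithms with Beta-Mixing Inputs: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the theorem of Karandikar and Vidyasagar that a subadditive learning algorithm keeps its PAC guarantee when i.i.d. inputs are replaced by uniformly β-mixing ones. The theorem asserts both the PAC property and a bound on the learning rate, and these were originally proved by separate arguments. It is shown that both follow by applying Markov's inequality to one random variable, the number of interleaved subsamples on which the error bound is large. The mean of this variable is estimated directly from the definition of the mixing coefficient. No auxiliary lemma is needed, no hypothesis is added, and the constants are unchanged.

## 1 Introduction

The theory of probably approximately correct (PAC) learning, begun by Valiant [12], was developed for independent, identically distributed (i.i.d.) inputs. Data recorded along a trajectory are seldom independent, and so one would like to know which guarantees survive when the inputs are only weakly dependent.

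For β-mixing inputs, Nobel and Dembo [11] showed that uniform convergence of empirical means survives, and rates were obtained in [15, 4]. Karandikar and Vidyasagar [5] identified a property of algorithms, called subadditivity, that allows a similar transfer. Their main result, [5], Theorem 2, says that the i.i.d. guarantee of a subadditive algorithm makes it PAC for β-mixing inputs as well, and it bounds the learning rate explicitly.

When the mixing is slow, the explicit bound does not tend to zero. For this reason [5] contains two arguments. The rate is obtained from a union bound. The PAC property is obtained by passing from tail probabilities to expected errors and back, along a sequence of gaps supplied by a selection lemma. Both arguments quote an inequality that compares well-separated samples with independent ones.

The contributions of the present paper are as follows:

1. Both conclusions are derived from one estimate. We split the sample into $k$ interleaved subsamples and count the bad ones. The rate bound of [5] turns out to bound the *mean* of this count. An error bound above $\epsilon$ requires one bad subsample, which gives the rate. An error bound above $2\epsilon$ requires $k\epsilon/2$ of them, which gives the PAC property.
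2. The proof uses only the definitions, Fubini's theorem and Markov's inequality.
3. The same estimate gives the bound of [5] for consistent algorithms, improved by a factor of $k$.

Section 4 compares the proof with earlier ones and identifies the borrowed ideas.

## 2 Preliminaries

This section recalls the setting of [5]. As is implicit there, all functions whose probabilities or expectations are taken are assumed to be measurable.

### 2.1 The Learning Problem

Let $(X,\mathcal S)$ be an arbitrary measurable space, and let $\tilde{\mathcal P}$ be a family of shift-invariant probability measures on $X^\infty := X^{\mathbb Z}$. The inputs $\{\mathcal X_t\}$ have a law $\tilde P\in\tilde{\mathcal P}$, whose one-dimensional marginal is written $\tilde P_0$.

Let $\mathcal F$ be a family of measurable functions from $X$ to $[0,1]$. An algorithm is a sequence of maps $A_m:(X\times[0,1])^m\to\mathcal F$. For a target $f\in\mathcal F$, let $h_m(f;\mathbf x)$ be the output of $A_m$ on the data $(x_t,f(x_t))_{t=1}^m$. Put $d_{\tilde P_0}(f,g):=\int|f-g|\,d\tilde P_0$, and

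$$r(m,\epsilon,\tilde P):=\sup_{f\in\mathcal F}\tilde P\{d_{\tilde P_0}(f,h_m(f;\mathbf x))>\epsilon\},\qquad \bar r(m,\epsilon,\tilde{\mathcal P}):=\sup_{\tilde P\in\tilde{\mathcal P}}r(m,\epsilon,\tilde P).$$

**Definition 1.** *An algorithm is* **PAC** *for $(\mathcal F,\tilde{\mathcal P})$ if $\lim_{m\to\infty}\bar r(m,\epsilon,\tilde{\mathcal P})=0$ for every $\epsilon>0$.*

### 2.2 The Beta-Mixing Coefficient

Let $\tilde P_{-\infty}^0$ and $\tilde P_1^\infty$ be the laws of $(\mathcal X_s)_{s\le0}$ and $(\mathcal X_s)_{s\ge1}$.

**Definition 2.** *For $k\ge1$, set*

$$\beta(k,\tilde P):=\sup_C\,\bigl|\tilde P(C)-(\tilde P_{-\infty}^0\times\tilde P_1^\infty)(C)\bigr|, \tag{2.1}$$

*where $C$ ranges over the σ-algebra generated by the coordinates $x_s$ with $s\le0$ or $s\ge k$. Set $\bar\beta(k):=\sup_{\tilde P\in\tilde{\mathcal P}}\beta(k,\tilde P)$. The inputs are* **uniformly β-mixing** *if $\bar\beta(k)\to0$ as $k\to\infty$.*

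## 3 Learning Algorithms with Beta-Mixing Inputs

### 3.1 Subadditive Algorithms

Consider functions $\xi_m:X^m\to[0,1]$, $m\ge1$, which we also regard as functions of the coordinates $x_1,\dots,x_m$ of $X^\infty$. Given $1\le k\le m$, split $(x_1,\dots,x_m)$ into the $k$ *subsamples* $(x_i,x_{i+k},x_{i+2k},\dots)$, $1\le i\le k$. The length $m_i$ of the $i$-th subsample is $l$ or $l+1$, where $l:=\lfloor m/k\rfloor$. Let $\zeta_i$ be the value of $\xi_{m_i}$ on this subsample.

**Definition 3.** *An algorithm is* **subadditive***, with the family $\{\xi_m\}$, if for all $1\le k\le m$ we have the pointwise inequality*

$$\xi_m\le\sum_{i=1}^k\frac{m_i}{m}\,\zeta_i, \tag{3.1}$$

*and for all $m\ge1$, $\epsilon>0$ and $\tilde P\in\tilde{\mathcal P}$ we have*

$$r(m,\epsilon,\tilde P)\le\tilde P\{\xi_m>\epsilon\}. \tag{3.2}$$

The guarantee that such an algorithm has with i.i.d. inputs is measured by

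$$c(m,\epsilon):=\sup_{\tilde P\in\tilde{\mathcal P}}(\tilde P_0)^\infty\{\xi_m>\epsilon\}.$$

**Theorem 1.** *Suppose $\{A_m\}$ is subadditive. Given $\epsilon>0$ and $1\le k\le m$, let $l=\lfloor m/k\rfloor$ and*

$$B:=m\bar\beta(k)+k\max\{c(l,\epsilon),c(l+1,\epsilon)\}.$$

*Then*

$$\bar r(m,\epsilon,\tilde{\mathcal P})\le B,\qquad \bar r(m,2\epsilon,\tilde{\mathcal P})\le\frac{2B}{k\epsilon}. \tag{3.3}$$

*If the inputs are uniformly β-mixing and $c(m,\epsilon)\to0$ as $m\to\infty$ for every $\epsilon>0$, then $\{A_m\}$ is PAC for $(\mathcal F,\tilde{\mathcal P})$.*

**Remarks:**

1. The first inequality in (3.3) and the last sentence together make up [5], Theorem 2. (The coefficient printed as $\beta(k)$ in (3.7) of that paper is the supremum $\bar\beta(k)$, as its proof shows.)
2. If $\bar\beta(k)\ge1/k$ for all $k$, then $B\ge1$ however $k$ is chosen. The quantity that can be made small at every mixing rate is $B/k$.

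**Proof:** Fix $\tilde P\in\tilde{\mathcal P}$. Call the $i$-th subsample *bad* if $\zeta_i>\epsilon$, and let $N(x_1,\dots,x_m)$ be the number of bad subsamples. The weights in (3.1) sum to one, each is at most $2l/m\le2/k$, and $\zeta_i\le1$. Hence

$$\xi_m\le\epsilon+\frac{2N}{k}. \tag{3.4}$$

We claim that

$$E\,N(\mathcal X_1,\dots,\mathcal X_m)\le B. \tag{3.5}$$

Let $\mathcal Y_1,\dots,\mathcal Y_m$ be i.i.d. with law $\tilde P_0$ and independent of the inputs, and put

$$N_t:=N(\mathcal X_1,\dots,\mathcal X_t,\mathcal Y_{t+1},\dots,\mathcal Y_m),\qquad 0\le t\le m.$$

By the definition of $c$, we have $EN_0\le k\max\{c(l,\epsilon),c(l+1,\epsilon)\}$. So it suffices to show that $E(N_t-N_{t-1})\le\bar\beta(k)$ for $1\le t\le m$.

Only one subsample contains position $t$, and its earlier positions are at most $t-k$. Writing $g$ for the indicator that this subsample is bad, we therefore have

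$$N_t-N_{t-1}=g(U,\mathcal X_t,V)-g(U,\mathcal Y_t,V),\qquad U:=(\mathcal X_{t-k+s})_{s\le0},\quad V:=(\mathcal Y_{t+1},\dots,\mathcal Y_m).$$

Condition on $V=v$, noting that $V$ is independent of $(U,\mathcal X_t,\mathcal Y_t)$. By stationarity, the means of the two terms are then exactly the two probabilities in (2.1) for the event $C=\{g((x_s)_{s\le0},x_k,v)=1\}$. Thus they differ by at most $\bar\beta(k)$, and (3.5) follows.

By (3.4), $\xi_m>\epsilon$ forces $N\ge1$, and $\xi_m>2\epsilon$ forces $N\ge k\epsilon/2$. Markov's inequality, together with (3.5) and (3.2), now gives both parts of (3.3).

Finally, fix an integer $n\ge1$, and for $m\ge n$ take $k=\lfloor m/n\rfloor$. Then $n\le l\le m/k\le2n$, so that

$$\bar r(m,2\epsilon,\tilde{\mathcal P})\le\frac2\epsilon\Bigl[2n\,\bar\beta(\lfloor m/n\rfloor)+\sup_{j\ge n}c(j,\epsilon)\Bigr].$$

Taking the upper limit as $m\to\infty$, and then letting $n\to\infty$, proves the PAC property. ■

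### 3.2 Application to Consistent Algorithms

An algorithm is *consistent* if its output always agrees with the target on the sample. The error of such an algorithm is at most

$$w_m(\mathbf x):=\sup\{d_{\tilde P_0}(f,h):h\in\mathcal F,\ h(x_t)=f(x_t)\text{ for }1\le t\le m\}.$$

Let $u(m,\epsilon)$ and $u_0(m,\epsilon)$ be the suprema, over $f\in\mathcal F$ and $\tilde P\in\tilde{\mathcal P}$, of $\tilde P\{w_m>\epsilon\}$ and $(\tilde P_0)^\infty\{w_m>\epsilon\}$ respectively.

**Theorem 2.** *For every consistent algorithm, every $\epsilon>0$ and all $1\le k\le m$,*

$$\bar r(m,\epsilon,\tilde{\mathcal P})\le u(m,\epsilon)\le\frac mk\,\bar\beta(k)+u_0(\lfloor m/k\rfloor,\epsilon).$$

**Remark:** The bound stated in [5], Theorem 3, is $k$ times the right side.

**Proof:** The first inequality is immediate. For the second, fix $f$ and $\tilde P$. The proof of (3.5) used neither (3.1) nor (3.2), so (3.5) applies to $\xi_m=w_m$ and the family $\{\tilde P\}$. Deleting sample points cannot decrease $w$. Consequently $c(l+1,\epsilon)\le c(l,\epsilon)\le u_0(l,\epsilon)$, and $w_m>\epsilon$ forces $N=k$. Markov's inequality gives $\tilde P\{w_m>\epsilon\}\le B/k$, and it remains to take suprema. ■

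## 4 Comparison with Earlier Proofs

The closest work is [5], which contains the only earlier proof of the full theorem that we know. Its argument for the PAC property runs as follows. The i.i.d. tail bound is converted into a bound on $E\xi_m$. This is carried over to mixing inputs by a block inequality (Lemma 1 there, quoted from [11, 15, 13]). A sequence of gaps adapted to the mixing rate is selected (Lemma 2 there, quoted from [13]). The result is then converted back into a tail bound. The rate is proved afresh, by a union bound and a second use of the block inequality.

The present proof needs neither the comparison of tails with expected errors, nor the selection lemma, nor a second passage from i.i.d. to mixing inputs. The reason is that the sum appearing in the union bound is $EN$. A union bound uses this number only at the threshold $N\ge1$, while (3.4) shows that the PAC property is already available from it at a higher threshold.

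Among later papers, Barrera and Gobet [2] transfer deviation inequalities from independent to β-mixing samples by a union bound over subsamples, and they point out that this union bound holds for functionals with a property like (3.1). They allow nonstationary samples, but they use Berbee's coupling lemma on Polish spaces, and their applications restrict the speed of mixing. Kuznetsov and Mohri [6] use subsamples to obtain Rademacher complexity bounds. Abélès, Clerico and Neu [1] obtain generalization bounds from regret bounds for delayed online learning. The last two papers thus start from hypotheses different from those of Theorem 1.

The individual devices used here are known. The interleaved subsamples are taken from [5]. Counting bad subsamples is familiar from the median-of-means method [10]; see [9] for a recent use with mixing data. Fixing the subsample length while the gap grows is the usual order of limits in subadditivity arguments, and we believe that in this context it goes back to [11]. Replacing one variable at a time is Lindeberg's method [8]. Here it performs, directly on $N$, the telescoping that underlies the classical block inequality [14, 3, 11, 15]. What we add is the use of (3.4) and (3.5) to obtain both conclusions at once.

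Some step of the strength of this telescoping is needed in any proof that bounds the tail of $\xi_m$ by $B$. To see this, take a measurable $D\subseteq X^m$, and put $\xi_n=1$ for $n<m$, $\xi_m=\mathbf 1_D$, and $\xi_n=0$ for $n>m$. This family satisfies (3.1). With $k=1$ and $\epsilon=1/2$, the tail bound for the single law $\tilde P$ reads

$$\tilde P\{(x_1,\dots,x_m)\in D\}\le(\tilde P_0)^m(D)+m\beta(1,\tilde P).$$

Applied to the process $\{\mathcal X_{jt}\}_t$, this is the block inequality for events at gap $j$, with $m$ in place of $m-1$. That step is quoted in [5] and is proved in full above.

## 5 Conclusions and Further Questions

In this paper we have shown that the rate bound of Karandikar and Vidyasagar is a bound on the expected number of bad subsamples. Markov's inequality at the thresholds $1$, $k\epsilon/2$ and $k$ then gives, respectively, their learning rate, their PAC conclusion, and a sharper form of their bound for consistent algorithms.

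Only the mean of $N$ has been used. With i.i.d. inputs, $N$ is a sum of $k$ independent indicators and so obeys exponential tail bounds; see, for example, [7]. With mixing inputs, neighbouring subsamples may be strongly dependent. It would be useful to find natural conditions on the inputs under which $N$ still concentrates, since by (3.4) any such estimate becomes a learning rate.

## References

1. B. Abélès, E. Clerico and G. Neu, "Generalization bounds for mixing processes via delayed online-to-PAC conversions," arXiv:2406.12600, 2024.
2. D. Barrera and E. Gobet, "Generalization bounds for nonparametric regression with β-mixing samples," arXiv:2108.00997, 2021.
3. E. Eberlein, "Weak convergence of partial sums of absolutely regular sequences," *Stat. and Probab. Letters*, 2, 291-293, 1984.
4. R. L. Karandikar and M. Vidyasagar, "Rates of uniform convergence of empirical means with mixing processes," *Stat. and Probab. Letters*, 58, 297-307, 2002.
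5. R. L. Karandikar and M. Vidyasagar, "Probably approximately correct learning with beta-mixing input sequences," manuscript.
6. V. Kuznetsov and M. Mohri, "Generalization bounds for non-stationary mixing processes," *Machine Learning*, 106, 93-117, 2017.
7. M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, Providence, RI, 2001.
8. J. W. Lindeberg, "Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung," *Math. Zeitschrift*, 15, 211-225, 1922.
9. A. Lovas and M. Tukora, "Robust nonparametric methods for α-mixing sequences via median-of-means," arXiv:2610.15974, 2026.
10. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
11. A. Nobel and A. Dembo, "A note on uniform laws of averages for dependent processes," *Stat. and Probab. Letters*, 17, 169-172, 1993.
12. L. G. Valiant, "A theory of the learnable," *Commun. ACM*, 27(11), 1134-1142, 1984.
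13. M. Vidyasagar, *Learning and Generalization with Applications to Neural Networks*, Springer-Verlag, London, 2003.
14. V. A. Volkonskii and Yu. A. Rozanov, "Some limit theorems for random functions. I," *Theory Probab. Appl.*, 4, 178-197, 1959.
15. B. Yu, "Rates of convergence for empirical processes of stationary mixing sequences," *Annals of Prob.*, 22(1), 94-116, 1994.
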